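# A Short Derivation of the Properties of Power-Expected-Posterior Prior Variants in Normal Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouskakis, Ntzoufras and Perrakis studied the diffuse-reference and concentrated-reference power-expected-posterior (PEP) priors in the normal linear model. They showed that both have a larger volume of dispersion than the unit-information $g$-prior, and that both give marginal likelihoods which behave like the BIC, so that model selection is consistent. This paper gives a short proof that treats the two priors together. In a suitable orthonormal basis the PEP construction amounts to adding two independent normal variables in each coordinate. Each prior is then described by two numbers, from which its volume and its marginal likelihood can be read off. No determinant lemma, Woodbury identity or monotonicity argument in the sample size is needed, and the BIC approximation comes with an explicit finite-sample error bound.

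## 1 Introduction

### 1.1 Prelude

Consider variable selection among $p$ covariates in normal linear regression. Each model $M_\ell$ in a finite collection $\mathcal M$ states that

$$
\mathbf y\mid\boldsymbol\beta_\ell,\sigma^2\sim N_n(\mathbf X_\ell\boldsymbol\beta_\ell,\ \sigma^2\mathbf I_n), \tag{1.1}
$$

where the $n\times d_\ell$ matrix $\mathbf X_\ell$ has full column rank and consists of the intercept and a subset of the covariates. The density in (1.1) is denoted by $f_\ell$. A *reference model* $M_0\in\mathcal M$ is nested in all the others, and $1\le d_0\le d_\ell<n$.

Integrating $f_\ell$ against a prior on $(\boldsymbol\beta_\ell,\sigma^2)$ gives the marginal likelihood $m_\ell(\mathbf y)$. Models are compared through the Bayes factors $BF_{k,\ell}=m_k(\mathbf y)/m_\ell(\mathbf y)$ and the posterior probabilities $\pi(M_\ell\mid\mathbf y)\propto m_\ell(\mathbf y)\pi(M_\ell)$, where the prior probabilities $\pi(M_\ell)$ are fixed and positive. Writing $\mathbf H_\ell$ for the orthogonal projection onto the column space of $\mathbf X_\ell$, put

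$$
\mathrm{RSS}_\ell=\|(\mathbf I_n-\mathbf H_\ell)\mathbf y\|^2,\qquad
\mathrm{BIC}_\ell=n\log \mathrm{RSS}_\ell+d_\ell\log n .
$$

### 1.2 Motivation

The expected-posterior prior of Pérez and Berger (2002) averages a posterior distribution over imaginary data. Fouskakis, Ntzoufras and Draper (2015) obtained the PEP prior by raising the likelihood of those data to a power, and Fouskakis and Ntzoufras (2016) developed a version conditional on $\sigma^2$. The diffuse-reference (DR-PEP) and concentrated-reference (CR-PEP) variants are due to Fouskakis, Ntzoufras and Perrakis (2018). Their dispersion and consistency under (1.1) form the main result of Fouskakis, Ntzoufras and Perrakis (2020), henceforth FNP.

The only earlier proof I know is that of FNP, which draws on Fouskakis and Ntzoufras (2016). It starts from a covariance formula with nested matrix inverses. The volumes are found by repeated use of the matrix determinant lemma, and are compared with that of the $g$-prior through the monotonicity of two functions of $n$. The marginal likelihood requires a further determinant identity and Woodbury's identity, after which small matrix terms are dropped. Each variant has its own calculation.

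All of this can be avoided by choosing coordinates *before* averaging over the imaginary data. One addition of variances, Equation (3.6) below, then yields for both variants:

- the prior and its volume;
- the exact marginal likelihood;
- a bound on its distance from the BIC.

The tools are classical. The coordinates are those of the canonical form of the linear model (Lehmann and Romano, 2005, Chapter 7). Priors with unequal scales along orthogonal directions, and marginal likelihoods of the type (3.8), appear in Maruyama and George (2011) and in the block $g$-priors of Som, Hans and MacEachern (2014). The addition of a posterior and a predictive variance is familiar from intrinsic priors (Berger and Pericchi, 1996; Casella and Moreno, 2006). Closest in spirit, Fouskakis and Ntzoufras (2022) use sufficient statistics to write a different PEP prior, with an improper baseline and model-specific variances, as a mixture of $g$-priors. The contribution here is to recognize DR-PEP and CR-PEP as two-block $g$-priors and to deduce the result of FNP from this.

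Section 2 recalls the definitions. Section 3 states and proves the result, and Section 4 discusses some by-products. The appendices compare the formulas and assumptions with the published ones and are not used in the proof.

## 2 Background Information

### 2.1 Power-expected-posterior priors

As in FNP, the imaginary data $\mathbf y^*$ have the same size and design as the observed data. The baseline prior is Zellner's (1986) $g$-prior,

$$
\pi^{\mathrm N}_\ell(\boldsymbol\beta_\ell\mid\sigma^2)=N_{d_\ell}\big(\boldsymbol\beta_\ell;\ \mathbf 0,\ g_0\sigma^2(\mathbf X_\ell^T\mathbf X_\ell)^{-1}\big),
$$

and every model uses the prior $1/\sigma^2$ for $\sigma^2$. For a power parameter $\delta>0$, the *power-posterior* is the probability density

$$
\pi^{\mathrm N}_\ell(\boldsymbol\beta_\ell\mid\mathbf y^*,\sigma^2,\delta)\propto f_\ell(\mathbf y^*\mid\boldsymbol\beta_\ell,\sigma^2)^{1/\delta}\,\pi^{\mathrm N}_\ell(\boldsymbol\beta_\ell\mid\sigma^2). \tag{2.1}
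$$

A PEP prior is its average over a predictive density $m_0^{\mathrm N}$ of the reference model:

$$
\pi^{\mathrm{PEP}}_\ell(\boldsymbol\beta_\ell\mid\sigma^2)=\int\pi^{\mathrm N}_\ell(\boldsymbol\beta_\ell\mid\mathbf y^*,\sigma^2,\delta)\,m_0^{\mathrm N}(\mathbf y^*\mid\sigma^2)\,d\mathbf y^*. \tag{2.2}
$$

Throughout, $w=g_0/(g_0+\delta)$. The *default values* are $\delta=n$ and $g_0=n^2$, for which $w=n/(n+1)$.

### 2.2 PEP prior variants

Both variants use a predictive density of the form

$$
m_0^{\mathrm N}(\mathbf y^*\mid\sigma^2)\propto\int f_0(\mathbf y^*\mid\boldsymbol\beta_0,\sigma^2)^{1/\tau}\,\pi_0^{\mathrm N}(\boldsymbol\beta_0\mid\sigma^2)\,d\boldsymbol\beta_0, \tag{2.3}
$$

normalized in $\mathbf y^*$. The DR-PEP prior takes $\tau=\delta$ and the CR-PEP prior takes $\tau=1$. The original conditional PEP prior of Fouskakis and Ntzoufras (2016) also takes $\tau=\delta$, but first normalizes each powered likelihood in (2.1) and (2.3) to be a density in $\mathbf y^*$.

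## 3 Properties of PEP variants in normal regression

The asymptotic statements concern the M-closed setting. The collection $\mathcal M$ is fixed, and for some $M_t\in\mathcal M$ and fixed $\sigma_t^2>0$,

$$
\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad\boldsymbol\mu=\mathbf X_t\boldsymbol\beta_t,\qquad\boldsymbol\varepsilon\sim N_n(\mathbf 0,\sigma_t^2\mathbf I_n).
$$

With $\Delta_\ell=\|(\mathbf I_n-\mathbf H_\ell)\boldsymbol\mu\|^2/n$, assume that

$$
\|\boldsymbol\mu\|^2=O(n^2),\qquad 0<\liminf_n\Delta_\ell\le\limsup_n\Delta_\ell<\infty\quad\text{whenever }M_\ell\not\supseteq M_t. \tag{3.1}
$$

This follows from the assumption of Fernández, Ley and Steel (2001) and Liang et al. (2008) to which FNP appeal; see Appendix B. The findings of FNP, which are spread over their Section 3, can be collected as follows.

**Theorem.**

**(a)** *For all $\delta,g_0>0$, the DR-PEP prior equals the original conditional PEP prior. Both variants have the form $N_{d_\ell}(\mathbf 0,\sigma^2\mathbf V_\ell)$, with volume $|\mathbf V_\ell|=\xi\,|\mathbf X_\ell^T\mathbf X_\ell|^{-1}$, where*

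$$
\xi^{\mathrm{DR}}=\{\delta w(1+w)\}^{d_\ell-d_0}g_0^{d_0},\qquad
\xi^{\mathrm{CR}}=w^{d_\ell}(w+\delta)^{d_\ell-d_0}(w+\delta+wg_0)^{d_0}.
$$

**(b)** *At the default values, $\xi^{\mathrm{DR}}>\xi^{\mathrm{CR}}>n^{d_\ell}$ for every $n>d_\ell$. Here $n^{d_\ell}$ is the corresponding multiplier of the unit-information $g$-prior.*

**(c)** *At the default values and under (3.1), each variant satisfies*

$$
\log m_\ell(\mathbf y)=C_n-\tfrac12\mathrm{BIC}_\ell+O_p(1), \tag{3.2}
$$

*with $C_n$ common to all models, and $\pi(M_t\mid\mathbf y)\to1$ in probability.*

FNP write (3.2) with the sign $\approx$. Appendix B shows that $O_p(1)$ cannot be improved to $o_p(1)$.

### 3.1 Power-posterior and predictive components

For any $u>0$, the function $f_\ell(\mathbf y^*\mid\boldsymbol\beta_\ell,\sigma^2)^{1/u}$ is the $N_n(\mathbf X_\ell\boldsymbol\beta_\ell,u\sigma^2\mathbf I_n)$ density times a factor free of $\mathbf y^*$ and $\boldsymbol\beta_\ell$. This factor cancels in (2.1) and (2.3). Hence taking a power only multiplies the error variance by $u$, and DR-PEP equals the original conditional PEP prior.

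Fix $M_\ell$. Choose an orthonormal basis $\mathbf q_1,\dots,\mathbf q_n$ of $\mathbb R^n$ whose first $d_0$ vectors span the columns of $\mathbf X_0$ and whose first $d_\ell$ vectors span those of $\mathbf X_\ell$. Then $\mathbf X_\ell=(\mathbf q_1,\dots,\mathbf q_{d_\ell})\mathbf R$ for an invertible matrix $\mathbf R$ with $\mathbf R^T\mathbf R=\mathbf X_\ell^T\mathbf X_\ell$. Set

$$
\boldsymbol\eta=\mathbf R\boldsymbol\beta_\ell,\qquad z_j=\mathbf q_j^T\mathbf y,\qquad z_j^*=\mathbf q_j^T\mathbf y^*. \tag{3.3}
$$

All distributions are conditional on $\sigma^2$ until it is integrated out in Section 3.3.

Under $M_\ell$ the $z_j$ are independent $N(\eta_j,\sigma^2)$, with the convention $\eta_j=0$ for $j>d_\ell$. Under the baseline prior the mean vector $\mathbf X_\ell\boldsymbol\beta_\ell$ is $N_n(\mathbf 0,g_0\sigma^2\mathbf H_\ell)$, so its coordinates $\eta_1,\dots,\eta_{d_\ell}$ are independent $N(0,g_0\sigma^2)$. The same description holds for $M_0$ *in the same basis*, with $d_0$ in place of $d_\ell$.

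Both components of (2.2) therefore factorize over $j$. The power-posterior (2.1) is the scalar update of a $N(0,g_0\sigma^2)$ prior by one observation of variance $\delta\sigma^2$:

$$
\eta_j\mid\mathbf y^*\sim N(wz_j^*,\ w\delta\sigma^2),\qquad j\le d_\ell. \tag{3.4}
$$

The predictive (2.3) adds noise of variance $\tau\sigma^2$ to the mean vector of $M_0$:

$$
z_j^*\sim N(0,\ s_j\sigma^2),\qquad
s_j=\begin{cases}\tau+g_0,&j\le d_0,\\ \tau,&j>d_0.\end{cases} \tag{3.5}
$$

### 3.2 Prior distributions and dispersion

By (3.4) and (3.5), a draw from the PEP prior is $\eta_j=wz_j^*+e_j$, where $e_j\sim N(0,w\delta\sigma^2)$ and all the $z_j^*$ and $e_j$ are independent. Variances add, so $\eta_1,\dots,\eta_{d_\ell}$ are independent centred normal variables with

$$
\frac{\operatorname{Var}(\eta_j)}{\sigma^2}=w\delta+w^2s_j=
\begin{cases}
a:=w\delta+w^2\tau,& d_0<j\le d_\ell,\\[2pt]
b:=a+w^2g_0,& j\le d_0 .
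\end{cases} \tag{3.6}
$$

Neither $a$ nor $b$ depends on the model. Since $\boldsymbol\beta_\ell=\mathbf R^{-1}\boldsymbol\eta$ and $|\mathbf R|^2=|\mathbf X_\ell^T\mathbf X_\ell|$, the prior of $\boldsymbol\beta_\ell$ is centred normal with multiplier

$$
\xi=a^{d_\ell-d_0}\,b^{d_0}. \tag{3.7}
$$

#### 3.2.1 Diffuse-reference PEP prior

For $\tau=\delta$, Equation (3.6) and the identity $w(\delta+g_0)=g_0$ give $a=\delta w(1+w)$ and $b=w\delta+wg_0=g_0$. This is the stated $\xi^{\mathrm{DR}}$. Both $a$ and $b$ increase strictly with $\tau$, so $\xi^{\mathrm{DR}}>\xi^{\mathrm{CR}}$ whenever $\delta>1$.

#### 3.2.2 Concentrated-reference PEP prior

For $\tau=1$, Equation (3.6) gives $a=w(w+\delta)$ and $b=w(w+\delta+wg_0)$, which completes (a). At the default values, since $n\ge2$,

$$
\frac an=1-\frac1{(n+1)^2},\qquad \frac ba=1+\frac{n^2}{n+2}\ge2 .
$$

Bernoulli's inequality and $d_\ell<n$ now give

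$$
\frac{\xi^{\mathrm{CR}}}{n^{d_\ell}}=\Big(\frac an\Big)^{d_\ell}\Big(\frac ba\Big)^{d_0}\ge2\Big(1-\frac{d_\ell}{(n+1)^2}\Big)>1,
$$

which completes (b).

### 3.3 Marginal likelihood and model selection consistency

Add the sampling noise to (3.6). The $z_j$ are then independent centred normal variables, with variance $(1+b)\sigma^2$ for $j\le d_0$, variance $(1+a)\sigma^2$ for $d_0<j\le d_\ell$, and variance $\sigma^2$ for $j>d_\ell$. The sums of $z_j^2$ over these three ranges are $\|\mathbf H_0\mathbf y\|^2$, $\mathrm{RSS}_0-\mathrm{RSS}_\ell$ and $\mathrm{RSS}_\ell$. Integrating out $\sigma^2$ by means of $\int_0^\infty(2\pi v)^{-n/2}e^{-S/(2v)}\,dv/v=\Gamma(n/2)(\pi S)^{-n/2}$ gives

$$
\begin{aligned}
m_\ell(\mathbf y)&=\Gamma(n/2)\,(1+b)^{-d_0/2}\,(1+a)^{-(d_\ell-d_0)/2}\,(\pi S_\ell)^{-n/2},\\
S_\ell&=\mathrm{RSS}_\ell+\frac{\mathrm{RSS}_0-\mathrm{RSS}_\ell}{1+a}+\frac{\|\mathbf H_0\mathbf y\|^2}{1+b}.
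\end{aligned} \tag{3.8}
$$

Let $C_n=\log\Gamma(n/2)-\frac n2\log\pi-\frac{d_0}2\log\frac{1+b}n$. Whenever $\mathrm{RSS}_\ell>0$, which holds almost surely, (3.8) reads

$$
\log m_\ell(\mathbf y)=C_n-\tfrac12(\mathrm{BIC}_\ell+r_\ell),\qquad
r_\ell=(d_\ell-d_0)\log\frac{1+a}{n}+n\log\frac{S_\ell}{\mathrm{RSS}_\ell}.
$$

At the default values both variants have $wn\le a\le2wn$, where $wn=n-w$ and $\frac12\le w\le1$. Hence $n\le1+a\le2n$, and also $b\ge w^2n^2\ge n^2/4$. The inequality $\log(1+x)\le x$ yields the finite-sample bound

$$
0\le r_\ell\le(d_\ell-d_0)\log2+\frac{\mathrm{RSS}_0+4\|\mathbf y\|^2/n}{\mathrm{RSS}_\ell}. \tag{3.9}
$$

What remains is the standard argument for the BIC (compare Fernández, Ley and Steel, 2001), included for completeness. Let $\mathbf H$ be the projection onto the span of the intercept and all $p$ covariates. The law of large numbers and $E\|\mathbf H\boldsymbol\varepsilon\|^2\le(p+1)\sigma_t^2$ give

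$$
\|\boldsymbol\varepsilon\|^2/n=\sigma_t^2+o_p(1),\qquad\|\mathbf H\boldsymbol\varepsilon\|=O_p(1). \tag{3.10}
$$

Now expand

$$
\mathrm{RSS}_\ell=\|\boldsymbol\varepsilon\|^2+n\Delta_\ell+2\boldsymbol\varepsilon^T(\mathbf I_n-\mathbf H_\ell)\boldsymbol\mu-\|\mathbf H_\ell\boldsymbol\varepsilon\|^2 . \tag{3.11}
$$

The vector $(\mathbf I_n-\mathbf H_\ell)\boldsymbol\mu$ lies in the range of $\mathbf H$, so the last two terms are bounded in absolute value by $2\|\mathbf H\boldsymbol\varepsilon\|\sqrt{n\Delta_\ell}$ and $\|\mathbf H\boldsymbol\varepsilon\|^2$. Thus $\mathrm{RSS}_\ell/n=\sigma_t^2+\Delta_\ell+o_p(1)$ for every model. Since $\|\mathbf y\|^2=O_p(n^2)$, the bound (3.9) gives $r_\ell=O_p(1)$, which is (3.2). In particular,

$$
2\log BF_{t,\ell}=n\log\frac{\mathrm{RSS}_\ell}{\mathrm{RSS}_t}+(d_\ell-d_t)\log n+O_p(1).
$$

For $\ell\ne t$ there are two cases.

- If $M_\ell\not\supseteq M_t$, then $\mathrm{RSS}_\ell/\mathrm{RSS}_t=1+\Delta_\ell/\sigma_t^2+o_p(1)$. By (3.1) there is $c>0$ such that the first term exceeds $cn$ with probability tending to one, so it dominates.
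- If $M_\ell\supsetneq M_t$, then $\mathrm{RSS}_t-\mathrm{RSS}_\ell=\|\mathbf H_\ell\boldsymbol\varepsilon\|^2-\|\mathbf H_t\boldsymbol\varepsilon\|^2=O_p(1)$ by (3.11). The first term is therefore $O_p(1)$, while the second tends to $+\infty$.

In both cases $BF_{t,\ell}\to\infty$ in probability. As $\mathcal M$ is finite, $\pi(M_t\mid\mathbf y)\to1$ in probability. This proves (c). $\square$

## 4 Discussion

In normal regression each PEP variant is a $g$-prior with two scales: $b$ on the column space of the reference model, and $a$ on its orthogonal complement within the model at hand. At the default values $b\sim n^2$ for both variants, while $a\sim2n$ for DR-PEP and $a\sim n$ for CR-PEP. For fixed dimensions, (3.7) gives $\xi^{\mathrm{CR}}/n^{d_\ell}\sim n^{d_0}$ and $\xi^{\mathrm{DR}}/n^{d_\ell}\sim2^{d_\ell-d_0}n^{d_0}$, in agreement with the numerical illustrations of FNP.

The two scales also qualify the informal reading of part (b) in terms of parsimony. The factor $(1+b)^{-d_0/2}$ in (3.8) cancels from every Bayes factor, and each added covariate costs a factor $(1+a)^{-1/2}$. For CR-PEP, $a$ is slightly *smaller* than $n$. Its excess volume over the unit-information $g$-prior thus comes entirely from directions shared by all models and brings no extra dimension penalty. This fits the nearly identical behaviour of these two priors in the simulations of FNP. DR-PEP does carry an extra penalty, asymptotically a factor of $\sqrt2$ per covariate.

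Finally, (3.9) is deterministic, and the distribution of the errors entered the proof only through (3.10). Part (c) therefore holds for any independent and identically distributed errors of finite positive variance, a nonzero mean being absorbed by the intercept.

It also holds for heteroscedastic errors in the following setting. Let $\mathbf x_i$ be the $i$th row of the full design $\mathbf X$, intercept included, and let $M_t$ be the smallest model containing the nonzero effects, nested in every other such model. Suppose that the pairs $(\mathbf x_i,\varepsilon_i)$ are independent and identically distributed, that $E(\varepsilon_i\mid\mathbf x_i)=0$ and $0<E(\varepsilon_i^2\|\mathbf x_i\|^2)<\infty$, and that $E(\mathbf x_i\mathbf x_i^T)$ is finite and nonsingular. Then $\mathbf X^T\mathbf X/n$ has a nonsingular limit almost surely, which gives (3.1). Together with $E\|\mathbf X^T\boldsymbol\varepsilon\|^2=O(n)$ and the law of large numbers, it also gives (3.10).

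These two settings cover the Laplace, asymmetric normal and heteroscedastic error models that FNP examined by simulation. For a broader study of variable selection under misspecified errors, see Rossell and Rubio (2018).

## Appendix

### A Agreement with the published covariance matrices

For both variants FNP give

$$
\mathbf V_\ell=\delta\Big(\mathbf X_\ell^T\big[w^{-1}\mathbf I_n-(\delta\boldsymbol\Lambda_0+w\mathbf H_\ell)^{-1}\big]\mathbf X_\ell\Big)^{-1},\qquad
\boldsymbol\Lambda_0=(\tau\mathbf I_n+g_0\mathbf H_0)^{-1}.
$$

The matrix in square brackets is diagonal in the basis $\mathbf q_1,\dots,\mathbf q_n$. Hence $\mathbf R\mathbf V_\ell\mathbf R^T$ is diagonal, with $j$th entry

$$
\frac{\delta}{w^{-1}-(\delta/s_j+w)^{-1}}=w\delta+w^2s_j ,
$$

exactly as in (3.6).

### B Remarks on Equations 3.1 and 3.2

*The usual assumption implies (3.1).* Fernández, Ley and Steel (2001) and Liang et al. (2008) require $\Delta_\ell$ to have a limit in $(0,\infty)$ for every subset of covariates that does not contain the true one. This gives the second half of (3.1). Applied to the intercept-only model it gives $\sum_i(\mu_i-\bar\mu)^2=O(n)$, which is trivial if that model is true. So $\|\boldsymbol\mu\|^2=n\bar\mu^2+O(n)$. With centred covariates, $\bar\mu$ is the fixed intercept. With a fixed sequence of uncentred covariates, $(\mu_1-\bar\mu)^2=O(n)$ and so $\bar\mu^2=O(n)$. Either way $\|\boldsymbol\mu\|^2=O(n^2)$.

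*Some bound on $\boldsymbol\mu$ is necessary.* Let $M_0$ be the intercept-only model, let $M_t$ add the covariate $x_i=n^2+(-1)^i$, and take $\mu_i=x_i$. Then $\Delta_0\to1$ and $0\le S_0-S_t\le\mathrm{RSS}_0=O_p(n)$. Since $b\le n^2$, also $S_t\ge n\bar y^2/(1+n^2)=n^3(1+o_p(1))$. Hence $(S_0/S_t)^{n/2}\to1$, and (3.8) gives $BF_{t,0}\to0$ in probability.

*The remainder in (3.2) does not vanish.* Assume (3.1) and $M_t\ne M_0$. By (3.8), $S_\ell-\mathrm{RSS}_\ell=O_p(1)$, so

$$
n\log\frac{S_\ell}{\mathrm{RSS}_\ell}=\frac{n(S_\ell-\mathrm{RSS}_\ell)}{\mathrm{RSS}_\ell}+o_p(1).
$$

Using $\mathrm{RSS}_t\le\mathrm{RSS}_0$ and $n\le1+a\le2n$,

$$
r_t-r_0\ge\frac{\mathrm{RSS}_0-\mathrm{RSS}_t}{2\,\mathrm{RSS}_t}+o_p(1)=\frac{\Delta_0}{2\sigma_t^2}+o_p(1).
$$

Since $\liminf\Delta_0>0$, no constant common to all models makes the remainder $o_p(1)$.

## References

Berger, J. O. and Pericchi, L. R. (1996), 'The intrinsic Bayes factor for model selection and prediction', *Journal of the American Statistical Association* **91**, 109–122.

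Casella, G. and Moreno, E. (2006), 'Objective Bayesian variable selection', *Journal of the American Statistical Association* **101**, 157–167.

Fernández, C., Ley, E. and Steel, M. F. J. (2001), 'Benchmark priors for Bayesian model averaging', *Journal of Econometrics* **100**, 381–427.

Fouskakis, D. and Ntzoufras, I. (2016), 'Power-conditional-expected priors: using $g$-priors with random imaginary data for variable selection', *Journal of Computational and Graphical Statistics* **25**, 647–664. arXiv:1307.2449.

Fouskakis, D. and Ntzoufras, I. (2022), 'Power-expected-posterior priors as mixtures of $g$-priors in normal linear models', *Bayesian Analysis* **17**, 1073–1099. arXiv:2002.05782.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015), 'Power-expected-posterior priors for variable selection in Gaussian linear models', *Bayesian Analysis* **10**, 75–107.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018), 'Power-expected-posterior priors for generalized linear models', *Bayesian Analysis* **13**, 721–748. arXiv:1508.00793.

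Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2020), 'Variations of power-expected-posterior priors in normal regression models', *Computational Statistics & Data Analysis* **143**, 106836. arXiv:1609.06926.

Lehmann, E. L. and Romano, J. P. (2005), *Testing Statistical Hypotheses*, 3rd edn, Springer, New York.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008), 'Mixtures of $g$ priors for Bayesian variable selection', *Journal of the American Statistical Association* **103**, 410–423.

Maruyama, Y. and George, E. I. (2011), 'Fully Bayes factors with a generalized $g$-prior', *Annals of Statistics* **39**, 2740–2765.

Pérez, J. M. and Berger, J. O. (2002), 'Expected-posterior prior distributions for model selection', *Biometrika* **89**, 491–511.

Rossell, D. and Rubio, F. J. (2018), 'Tractable Bayesian variable selection: beyond normality', *Journal of the American Statistical Association* **113**, 1742–1758.

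Som, A., Hans, C. M. and MacEachern, S. N. (2014), 'Block hyper-$g$ priors in Bayesian regression', arXiv:1406.6419.

Zellner, A. (1986), 'On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions', *in* P. K. Goel and A. Zellner, eds, *Bayesian Inference and Decision Techniques*, North-Holland, Amsterdam, pp. 233–243.
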